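\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bmu}{\bar\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textup{\textsf{ProtoMed}}}
\newcommand{\mednet}{\textup{\textsf{MedNet}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Metric-valued regression without compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsir Cohen and Kontorovich showed that regression between two separable metric spaces admits an efficient, strongly Bayes-consistent learner, provided that the labels are bounded in expectation. We give a complete proof of this theorem in about a page. The learner forms Voronoi cells around the first $n^{1/4}$ instances and labels each cell by a medoid. The analysis compares its output with a single good predictor. The difference of their losses is bounded even when the losses themselves are not, so Hoeffding's inequality applies directly. Neither sample compression nor a reduction to bounded or countable label spaces is needed.
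\end{abstract}

\section{Introduction}

Multiclass classification and regression with absolute loss both charge a prediction its distance from the true label. \emph{Metric-valued regression} allows this distance to be any metric. Instances lie in a metric space $(\X,\rho)$, labels lie in a metric space $(\Y,\ell)$, and the learner observes $n$ independent draws from an unknown distribution $\bmu$ on $\X\times\Y$. It returns a predictor $f_n:\X\to\Y$, which is judged by its risk, the expected loss on a fresh draw. The learner is \emph{strongly Bayes-consistent} if this risk converges almost surely to the infimum of the risks of all measurable predictors.

The main theorem of \citet{TK} states that such a learner exists when both spaces are separable and the labels have a finite first moment. Their learner, \mednet, is analyzed through generalization bounds for semi-stable compression, together with estimates on net sizes and missing mass. The proof passes through four kinds of label space in turn: finite, countable and bounded, countable and unbounded, and separable.

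\paragraph{Our contribution.}
We prove the same theorem directly in the general case, for a pared-down relative of \mednet\ that we call \alg. The proof consists of three short lemmas. Beyond dominated convergence, Fubini and Borel--Cantelli, it uses two textbook facts: Hoeffding's inequality, and the approximation of Borel sets by closed subsets. The ingredients have precedents, listed below. Our contribution is to combine them so that the rest of the earlier machinery can be dropped.

\paragraph{Related work.}
\citet{HKSW} obtained strong Bayes-consistency for classification in every separable metric space, by a compression argument on which \citet{TK} build. \citet{GW} introduced the simpler Proto-NN rule, whose cells are the Voronoi cells of an independent sample, and handled unbounded real labels with a modified version of it. We take the partition from Proto-NN, and the use of medoids over a growing finite set of labels from \mednet. As we recall it, the preprint of \citet{GHL} also combines such partitions with finitely many candidate labels, for bounded losses. We were unable to consult it, and we claim no novelty for the design of the algorithm.

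Empirical risk minimization over growing finite classes is classical \citep{DGL}. \citet{H} uses it for general spaces and processes, drawing the classes from a countable dense family of measurable functions. Subtracting a reference loss to weaken moment conditions is standard for Fr\'echet means \citep{Sturm,Schotz}. It also underlies the online mean estimation result of \citet[Theorem~3.6]{BJ}, which has no covariates and, like our rule, takes its candidates from a dense sequence of labels.

\citet{BJ} further prove regression results that cover iid data with a finite first moment, and much more general processes. Those results build on a separate treatment of bounded losses, and they concern the time-averaged loss of an online rule rather than the risk of the $n$th predictor. For the latter, the recent work of \citet{THK} still relies on \mednet.

\section{Main results and overview of techniques}

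The following is Theorem~1 of \citet{TK}, with an explicit running time.

\begin{theorem}\label{thm:main}
Let $(\X,\rho)$ and $(\Y,\ell)$ be separable metric spaces. There is a learning algorithm, \alg, for which the following holds. If $\bmu$ is any Borel probability measure on $\X\times\Y$ with $\E\,\ell(y_0,Y)<\infty$ for some $y_0\in\Y$, then the predictors $f_n$ computed from $n$ independent draws from $\bmu$ satisfy
\[
R(f_n)\longrightarrow R^*\qquad\text{almost surely.}
\]
Here $R(f)=\E_{(X,Y)\sim\bmu}\,\ell(f(X),Y)$, and $R^*$ is the infimum of $R(f)$ over measurable $f:\X\to\Y$. Training takes $O(n^{5/4})$ distance evaluations and arithmetic operations, and a prediction takes $O(n^{1/4})$.
\end{theorem}

The theorem asserts the existence of a learner, and our witness is not \mednet\ verbatim. It needs no more information than \mednet\ does. It accesses $\X$ only through distances to sample points, and $\Y$ through distances and the first $\lfloor n^{1/4}\rfloor$ terms of a fixed dense sequence. The net oracle assumed by \citet{TK} supplies such a sequence: interleave the $1/k$-nets of $\Y$ for $k=1,2,\dots$. No parameter depends on $\bmu$. The spaces need not be complete, and the infimum $R^*$ need not be attained.

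The proof rests on two observations. The first is that the learner only has to compare predictors, and
\begin{equation}\label{eq:diff}
|\ell(a,y)-\ell(b,y)|\le\ell(a,b)\qquad\text{for all }a,b,y\in\Y.
\end{equation}
If the \emph{predictions} lie in a bounded set, then differences of losses are bounded, however heavy the tails of the \emph{observed} labels are. We therefore never truncate or discretize the observations, and never have to relate the Bayes risks of different distributions.

The second is that some nearly optimal predictor $h$ takes finitely many values and is locally constant at all points outside a set of small measure. Such an $h$ is barely affected when each instance is moved to its nearest prototype. The predictor obtained in this way is one of those among which the learner chooses. Since we fix the number of prototypes in advance, a union bound shows that the learner does almost as well.

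\paragraph{On the moment condition.}
\citet{TK} ask how far the condition $\E\,\ell(y_0,Y)<\infty$ can be relaxed. When it fails, \eqref{eq:diff} shows that every finite-valued predictor has infinite risk. Both \alg\ and \mednet\ return finite-valued predictors, so when $R^*<\infty$ the condition is necessary for either to be consistent. \citet{THK} show that no learner is consistent under the assumption $R^*<\infty$ alone.

\section{Definitions and notation}

The pairs $(X_i,Y_i)$, $i\ge1$, are iid with law $\bmu$, and $\mu$ is the $\X$-marginal of $\bmu$. Ties are always resolved in favor of the least index. We write $\rho(x,C)=\inf_{z\in C}\rho(x,z)$, with $\rho(x,\emptyset)=\infty$.

Fix a dense sequence $y_1,y_2,\dots$ in $\Y$, with repetitions allowed. The moment condition of Theorem~\ref{thm:main} is called \emph{boundedness in expectation} (BIE), and we assume it from now on. It gives
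\[
R^*\le\E\,\ell(y_1,Y)\le\ell(y_1,y_0)+\E\,\ell(y_0,Y)<\infty .
\]
For $m\ge1$, define the candidate labels and the nearest-prototype map by
\[
\Y_m=\{y_j:\ j\le m,\ \ell(y_1,y_j)\le m\},
\qquad
\pi_m(x)=\argmin_{p\in\{X_1,\dots,X_m\}}\rho(x,p).
\]
The set $\Y_m$ contains $y_1$, has at most $m$ elements, and has diameter at most $2m$. Each $y_j$ belongs to $\Y_m$ for all large $m$.

We use the following two standard facts.
\begin{itemize}
\item \emph{Regularity} \citep[Theorem~1.1]{Bil}. If $\mu$ is a Borel probability measure on a metric space, $A$ is a Borel set and $\delta>0$, then some closed $C\subseteq A$ has $\mu(A\setminus C)<\delta$.
\item \emph{Hoeffding's inequality} \citep[Theorem~2]{Hoef}. If $Z_1,\dots,Z_N$ are iid with values in $[-B,B]$ and mean at least $\eps>0$, then $\P[\sum_iZ_i\le0]\le\exp(-N\eps^2/(2B^2))$.
\end{itemize}

\section{Metric approximations}

The first lemma is deterministic. It provides a good predictor that tolerates small displacements of its argument.

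\begin{lemma}[proof in Section~\ref{pf:approx}]\label{lem:approx}
For every $\eps>0$ there are $k\ge1$ and a measurable $h:\X\to\{y_1,\dots,y_k\}$ such that
\[
\limsup_{m\to\infty}R(h\circ q_m)\le R^*+\eps
\]
whenever the measurable maps $q_m:\X\to\X$ satisfy $q_m(x)\to x$ for $\mu$-almost every $x$.
\end{lemma}

The second goes back to \citet{CH}. It says that the nearest-prototype maps are displacements of this kind.

\begin{lemma}[proof in Section~\ref{pf:nn}]\label{lem:nn}
Almost surely, $\pi_m(x)\to x$ for $\mu$-almost every $x$.
\end{lemma}

\section{Algorithm and analysis}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} \alg

\smallskip
\textbf{Input:} a sample $(X_1,Y_1),\dots,(X_n,Y_n)$.
\begin{enumerate}
\item Set $m=\lfloor n^{1/4}\rfloor$.
\item Label each prototype $p\in\{X_1,\dots,X_m\}$ by the medoid of its cell,
\[
\hat\varphi(p)=\argmin_{y\in\Y_m}\ \sum_{m<i\le n:\ \pi_m(X_i)=p}\ell(y,Y_i),
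\]
where an empty sum is zero.
\end{enumerate}
\textbf{Output:} $f_n=\hat\varphi\circ\pi_m$.
\end{minipage}}
\end{center}

Each example is compared with at most $m$ prototypes and $m$ labels, and each test point with at most $m$ prototypes. This gives the running times in Theorem~\ref{thm:main}. The value $f_n(x)$ is determined by finitely many comparisons of measurable functions. Hence it is jointly measurable in $x$ and the sample, and $R(f_n)$ is a random variable.

\subsection*{Bayes consistency of \alg}

Throughout this section, $m=\lfloor n^{1/4}\rfloor$.

\begin{lemma}[proof in Section~\ref{pf:compare}]\label{lem:compare}
Let $n\ge2$ and $\eps>0$, and fix a measurable $h:\X\to\Y_m$. Then
\[
\P\big[R(f_n)>R(h\circ\pi_m)+\eps\big]\le m^m\exp(-\eps^2\sqrt n/16).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$, take $h$ from Lemma~\ref{lem:approx}, and write
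\[
R(f_n)-R^*=\big(R(f_n)-R(h\circ\pi_m)\big)+\big(R(h\circ\pi_m)-R^*\big).
\]
For all large $n$ the finitely many values of $h$ lie in $\Y_m$, so Lemma~\ref{lem:compare} applies. Its bound is summable in $n$, because $m^m\le\exp(n^{1/4}\ln n)$. By Borel--Cantelli, the first term has limit superior at most $\eps$ almost surely. So does the second, by Lemmas~\ref{lem:approx} and~\ref{lem:nn}. Taking $\eps=1,\frac12,\frac13,\dots$ gives $\limsup_nR(f_n)\le R^*$ almost surely. Since $R(f_n)\ge R^*$ always, the theorem follows.
\end{proof}

\section{Extensions}

Two variants discussed by \citet{TK} follow from the same argument. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Essentially separable $\X$}
Suppose only that $\mu(\X')=1$ for some separable Borel set $\X'\subseteq\X$, unknown to the learner. Almost surely all instances lie in $\X'$, and then $f_n$ restricts to the output of \alg\ on $\X'$. Restricting a predictor to $\X'$, or extending one from $\X'$ by a constant, preserves its risk. Hence Theorem~\ref{thm:main} for $\X'$ gives $R(f_n)\to R^*$ almost surely.

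\subsection{Countable $\Y$ with a bounded, non-metric loss}
Let $\Y=\{y_1,y_2,\dots\}$, let $\ell:\Y\times\Y\to[0,L]$ be arbitrary, and run \alg\ with $\Y_m=\{y_1,\dots,y_m\}$. Strong consistency follows after two changes to the proofs below. In Section~\ref{pf:approx}, let $g(x)=f(x)$ if $f(x)\in\Y_k$ and $g(x)=y_1$ otherwise, and take $D=L$. Then $R(g)-R(f)\le L\,\mu\{f\notin\Y_k\}$, which tends to $0$ as required. In Section~\ref{pf:compare}, replace \eqref{eq:diff} by the bound $|Z_i|\le L\le2m$, valid for all large $n$.

\appendix
\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:approx}}\label{pf:approx}

Choose a measurable $f$ with $R(f)\le R^*+\eps/3$. Let $g(x)$ be the point nearest to $f(x)$ among $y_1,\dots,y_k$. By \eqref{eq:diff},
\[
R(g)\le R(f)+\E\min_{j\le k}\ell(y_j,f(X)).
\]
As $k\to\infty$ the minimum tends to $0$ pointwise, by density. It is at most $\ell(y_1,Y)+\ell(f(X),Y)$, which is integrable by BIE. By dominated convergence, we may fix $k$ so that $R(g)\le R^*+2\eps/3$.

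Let $a_1,\dots,a_s$ be the distinct values of $g$, and put $D=\max_{i,j}\ell(a_i,a_j)$. By regularity, there are closed sets $C_j\subseteq g^{-1}(a_j)$ whose union $C$ satisfies $D\,\mu(\X\setminus C)\le\eps/3$. Define the measurable function
\[
h(z)=a_j,\qquad\text{where $j$ minimizes }\rho(z,C_j).
\]
Let $x\in C_j$. The set $\bigcup_{i\ne j}C_i$ is closed and does not contain $x$, so its distance $r$ from $x$ is positive (possibly infinite). If $\rho(x,z)<r/2$, then $\rho(z,C_j)<r/2\le\rho(z,C_i)$ for all $i\ne j$, and so $h(z)=g(x)$.

Now suppose that $q_m(x)\to x$ for $\mu$-almost every $x$. Then for almost every $x\in C$ we have $h(q_m(x))=g(x)$ for all large $m$. Dominated convergence gives
\[
\limsup_m R(h\circ q_m)\le R(g)+D\limsup_m\mu\{h\circ q_m\ne g\}\le R(g)+D\,\mu(\X\setminus C),
\]
and the right-hand side is at most $R^*+\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:nn}}\label{pf:nn}

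Fix a countable base of open sets for $\X$. The union $N$ of its $\mu$-null members is null. Almost surely, each of its other members contains some $X_i$. On this event, let $x\notin N$ and $r>0$. Some member of the base contains $x$ and lies in the open ball of radius $r$ about $x$. This member is not null, so it contains some $X_i$. Hence $\rho(x,\pi_m(x))<r$ for all $m\ge i$.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{pf:compare}

Condition on $X_1,\dots,X_m$. The pairs $(X_i,Y_i)$ with $i>m$ remain iid with law $\bmu$, and the class
\[
\F=\big\{\varphi\circ\pi_m\ :\ \varphi:\{X_1,\dots,X_m\}\to\Y_m\big\}
\]
is now fixed. It has at most $m^m$ members, each with risk at most $m+\E\,\ell(y_1,Y)<\infty$, and it contains $h_m:=h\circ\pi_m$. The sum $\sum_{m<i\le n}\ell(f(X_i),Y_i)$ splits over the cells, so $f_n$ minimizes it over $f\in\F$.

Fix $f\in\F$ with $R(f)>R(h_m)+\eps$. The variables
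\[
Z_i=\ell(f(X_i),Y_i)-\ell(h_m(X_i),Y_i),\qquad m<i\le n,
\]
are iid with mean greater than $\eps$, and $|Z_i|\le2m$ by \eqref{eq:diff}. The event $f_n=f$ forces $\sum_iZ_i\le0$. By Hoeffding's inequality, its conditional probability is at most
\[
\exp\Big(-\frac{(n-m)\eps^2}{8m^2}\Big)\le\exp\Big(-\frac{\eps^2\sqrt n}{16}\Big),
\]
since $n-m\ge n/2$ and $m^2\le\sqrt n$. Summing over all such $f$ and averaging over $X_1,\dots,X_m$ proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Bil}
P.~Billingsley. \emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem[Blanchard and Jaillet(2023)]{BJ}
M.~Blanchard and P.~Jaillet. Universal regression with adversarial responses. \emph{Annals of Statistics}, 51, 2023. arXiv:2203.05067.

\bibitem[Cover and Hart(1967)]{CH}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

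\bibitem[Devroye et~al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Gy\"orfi et~al.(2026)]{GHL}
L.~Gy\"orfi, P.~Humbert and B.~Le~Bars. Metric space valued Fr\'echet regression. Preprint, 2026. Cited from memory.

\bibitem[Gy\"orfi and Weiss(2021)]{GW}
L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2010.00636.

\bibitem[Hanneke(2021)]{H}
S.~Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1706.01418.

\bibitem[Hanneke et~al.(2021)]{HKSW}
S.~Hanneke, A.~Kontorovich, S.~Sabato and R.~Weiss. Universal Bayes consistency in metric spaces. \emph{Annals of Statistics}, 49(4):2129--2150, 2021.

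\bibitem[Hoeffding(1963)]{Hoef}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Sch\"otz(2022)]{Schotz}
C.~Sch\"otz. Strong laws of large numbers for generalizations of Fr\'echet mean sets. \emph{Statistics}, 56, 2022. arXiv:2012.12762.

\bibitem[Sturm(2003)]{Sturm}
K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338:357--390, 2003.

\bibitem[Tsir Cohen et~al.(2026)]{THK}
D.~Tsir Cohen, S.~Hanneke and A.~Kontorovich. Realizable Bayes-consistency for general metric losses. arXiv:2605.03823, 2026.

\bibitem[Tsir Cohen and Kontorovich(2022)]{TK}
D.~Tsir Cohen and A.~Kontorovich. Metric-valued regression. arXiv:2202.03045, 2022. Published as: Learning with metric losses, \emph{Conference on Learning Theory}, PMLR 178:662--700, 2022.

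\end{thebibliography}

\end{document}
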